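# The Existence of a Smallest Subdifferential with a Fuzzy Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a subdifferential on a Banach space $X$ compatible if it obeys the fuzzy sum rule on finite powers of $X$ that underlies Zhu's equivalence theorem. We ask when one compatible subdifferential lies in the closure of all the others. For the norm closure this happens if and only if $X$ is Asplund. For the closure associated with any bornology $\beta$ we compute, in every Banach space, the part common to all compatible subdifferentials. If $\beta$ is of countable type, as the Gâteaux, Hadamard and Fréchet bornologies are, this common part is itself compatible exactly when every member of $\beta$ is an Asplund set. If some member is not, there are two compatible subdifferentials, both invariant under $C^1$ changes of variables, whose closures are everywhere disjoint for one function.

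**Keywords:** Subdifferentials, fuzzy sum rules, minimality, bornologies, Asplund sets and Asplund spaces.

**AMS (2020) subject classification:** Primary 49J52. Secondary 46B22.

## 1 Introduction

Zhu [15] proved that, for smooth subdifferentials, the local and nonlocal fuzzy sum rules, the multidirectional mean value inequality and the extremal principle are equivalent once they are required on all finite powers of the space. Axiomatic versions were given by Ioffe [8] and Lassonde [10]. The choice of a basic principle is therefore immaterial. The choice of a subdifferential is not, because a smaller one gives sharper conclusions. We study whether there is a best choice.

Two cases are known. In an Asplund space the Fréchet subdifferential has a fuzzy calculus by Fabian's theorem [3], and its limiting form has a minimality property [11]. In an arbitrary Banach space, Ioffe's approximate subdifferential is the smallest for Lipschitz functions if weak* limits of subgradients are allowed [6, 7, 9]. Related lower bounds are studied by Voisei [14]. Between these cases, a calculus is available in $L_1$ through the weak Hadamard smooth norm of Borwein and Fitzpatrick [1], and in Asplund generated spaces by Fabian, Loewen and Mordukhovich [5]. These results give sufficient conditions. They do not say whether a smallest subdifferential can fail to exist.

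We compare subdifferentials up to uniform convergence on the sets of a bornology $\beta$. For every $X$ and $\beta$ we identify the functionals that no subdifferential with a fuzzy calculus can avoid. For bornologies of countable type we then show that a smallest subdifferential exists precisely when $\beta$ consists of Asplund sets. The two known cases are the extreme instances of the sufficiency. The necessity characterizes Asplund spaces by the existence of a best calculus, without naming any particular subdifferential.

The main tool is a lemma on maximal concave minorants. It uses neither separable reduction nor a smooth variational principle, the two ingredients singled out in [15, Remark 2.11].

Section 2 contains the statements and examples, and Section 3 the proofs.

## 2 The Main Result and its Consequences

### 2.1 The main result

**Theorem 2.1** *Let $X$ be a Banach space and $\beta$ a bornology on $X$. Consider the statements:*

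*a. $X$ has a $\beta$-smallest compatible subdifferential;*

*b. $X$ has a $\beta$-minimal compatible subdifferential;*

*c. the $\beta$-core $\Lambda_\beta$ is compatible;*

*d. for any two invariant compatible subdifferentials $\partial^1,\partial^2$ on $X$ there is a compatible $\partial$ with $\partial\preceq_\beta\partial^1$ and $\partial\preceq_\beta\partial^2$;*

*e. every member of $\beta$ is an Asplund set.*

*Then (a) $\Leftrightarrow$ (b) $\Leftrightarrow$ (c) $\Rightarrow$ (d) $\Rightarrow$ (e), and under (c) the core is $\beta$-smallest. If $\beta$ is of countable type, all five statements are equivalent.*

We now define the terms. Spaces are real, $X^N$ has the Euclidean product norm, and $B$, $B^*$ denote closed unit balls in a space and its dual. Let $\mathcal F(X)$ be the set of proper lower semicontinuous functions $X\to\mathbb R\cup\{+\infty\}$. For $x\in\operatorname{dom}f$ put
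$$U(f,x,\varepsilon)=\{u:\|u-x\|<\varepsilon,\ |f(u)-f(x)|<\varepsilon\}.$$
For a bounded set $A\subset X^*$ put $\sigma_A(h)=\sup_{a\in A}\langle a,h\rangle$.

**Definition 2.2** A *subdifferential* on $X$ assigns a set $\partial f(x)\subset X^*$ to each $f\in\mathcal F(X)$ and $x\in\operatorname{dom}f$. It must agree with the subdifferential of convex analysis when $f$ is convex, and contain $0$ when $x$ is a local minimizer. It is *local* if $\partial f(x)$ depends only on the values of $f$ near $x$. It is *invariant* if
$$\partial f(x)=\lambda\Phi'(x)^*\partial g(\Phi(x))+\kappa'(x)$$
whenever $f=\lambda g\circ\Phi+\kappa$ near $x$, where $\lambda>0$, $\kappa$ is $C^1$, and $\Phi$ is a $C^1$ diffeomorphism between open subsets of $X$.

**Definition 2.3** A subdifferential $\partial$ is *compatible* if the following holds for every $N$. Let $f_1,\dots,f_N\in\mathcal F(X)$, let $\varphi$ be convex and Lipschitz on $X^N$, and suppose that $\sum_n f_n(x_n)+\varphi(x)$ has a finite local minimum at $\bar x$. Then for each $\varepsilon>0$ there are $x_n\in U(f_n,\bar x_n,\varepsilon)$, $x_n^*\in\partial f_n(x_n)$ and $z$ with $\|z-\bar x\|<\varepsilon$ such that
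$$0\in(x_1^*,\dots,x_N^*)+\partial\varphi(z)+\varepsilon B^*.$$

This is the form in which the sum rule on $X^N$ is used in [15, Sections 3.1 and 3.4] to derive the nonlocal sum rule and the extremal principle. The choice $\varphi(x)=L\sum_n\|x_n-x_1\|$ gives the Lipschitz local sum rule on $X$. The smooth subdifferential $D_\beta$ is compatible whenever $X$ is $\beta$-subdifferential compatible in Zhu's sense. Clarke's subdifferential $\partial^\circ$ is invariant and compatible on every Banach space (Section 3.1).

A *bornology* is an upward directed cover of $X$ by nonempty closed bounded symmetric sets which is stable under scalar multiples. For a bounded set $C\subset X$ and $L>0$ write
$$\|x^*\|_C=\sup_{c\in C}|\langle x^*,c\rangle|,\qquad Q(C,L)=\{x^*:\|x^*\|_C\le1,\ \|x^*\|\le L\}.$$
Diameters in the seminorm $\|\cdot\|_C$ are called $C$-diameters.

**Definition 2.4** We write $x^*\in\operatorname{cl}_\beta\partial f(x)$ if there is $L>0$ such that, for all $C\in\beta$ and $\varepsilon>0$, the set $x^*+Q(C,L)$ meets $\partial f(u)$ for some $u\in U(f,x,\varepsilon)$. We write $\partial\preceq_\beta\partial'$ if $\partial f(x)\subset\operatorname{cl}_\beta\partial'f(x)$ for all $f$ and $x$.

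A compatible $\partial$ is *$\beta$-smallest* if $\partial\preceq_\beta\partial'$ for every compatible $\partial'$. It is *$\beta$-minimal* if this holds for every compatible $\partial'$ contained pointwise in $\partial$.

Thus the closure consists of the $\beta$-limits of bounded nets of nearby subgradients. For the Fréchet bornology it is the norm closure of the set of triples $(x,f(x),x^*)$.

**Definition 2.5** A nonempty weak* compact convex set $A\subset X^*$ *supports* $f$ at $u\in\operatorname{dom}f$ if
$$f(u+h)\ge f(u)+\min_{a\in A}\langle a,h\rangle\quad\text{for all }h\text{ near }0. \tag{1}$$
The *$\beta$-core* $\Lambda_\beta f(x)$ consists of those $x^*$ for which there is $L>0$ such that, for all $C\in\beta$ and $\varepsilon>0$, the set $x^*+Q(C,L)$ supports $f$ at some point of $U(f,x,\varepsilon)$.

**Definition 2.6** A bounded set $C\subset X$ is an *Asplund set* if every nonempty bounded subset of $X^*$ has nonempty relatively weak* open subsets of arbitrarily small $C$-diameter. A bornology $\beta$ is of *countable type* if it contains a sequence $(C_j)$ such that every bounded net in $X^*$ which converges weak* and uniformly on each $C_j$ converges uniformly on every member of $\beta$.

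Weakly compact sets are Asplund sets, and $B_X$ is an Asplund set exactly when $X$ is an Asplund space; see [4, 13].

### 2.2 The unavoidable subgradients

The equivalence of (a), (b) and (c) comes from a formula that needs no assumption on $X$ or $\beta$.

**Theorem 2.7** *Let $\partial$ be a compatible subdifferential on a Banach space $X$, and let $\beta$ be a bornology. For all $f\in\mathcal F(X)$ and $x\in\operatorname{dom}f$,*
$$\Lambda_\beta f(x)=\bigcap\{\operatorname{cl}_\beta\partial'f(x):\partial'\subset\partial,\ \partial'\text{ compatible}\}.$$
*When $\partial=\partial^\circ$, it suffices to intersect over local subdifferentials $\partial'$.*

The inclusion of the core in the intersection follows the usual minimality argument of [6, 11]. The new part is the converse: any functional outside the core can be removed from the closure of any compatible subdifferential without losing compatibility.

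### 2.3 Characterizations of Asplund spaces

For the Fréchet bornology, $x^*$ belongs to the core at $x$ exactly when, for every $\varepsilon>0$, it is an $\varepsilon$-Fréchet subgradient of $f$ at some point of $U(f,x,\varepsilon)$.

**Corollary 2.8** *Compare subdifferentials on a Banach space $X$ up to norm closure. The following are equivalent:*

*a. $X$ is Asplund;*

*b. there is a smallest compatible subdifferential;*

*c. there is a minimal compatible subdifferential;*

*d. there is a smallest one among the invariant compatible subdifferentials;*

*e. any two invariant compatible subdifferentials have a compatible common lower bound.*

**Proof.** Theorem 2.1 gives the equivalence of (a), (b), (c) and (e). Clearly (d) implies (e). In an Asplund space the Fréchet subdifferential, defined by difference quotients, is compatible by [3] applied to $X^N$. It is invariant and contained in the core, so (d) follows from Theorem 2.7. ∎

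In particular, every compatible subdifferential on $\ell_1$, $L_1[0,1]$ or $C[0,1]$ contains another with a strictly smaller norm closure. The smaller one need not come from a bornology. We make no claim about a best member of the family $(D_\beta)$.

### 2.4 Other bornologies

For the Gâteaux bornology, condition (e) of Theorem 2.1 always holds, so a smallest subdifferential exists in every Banach space. This is the case covered, for Lipschitz functions, by Ioffe's theory. More generally, let $C$ be closed, bounded and absolutely convex. The sets $\lambda C\cup E$, with $E$ finite and symmetric, form a bornology $\beta_C$ of countable type.

**Corollary 2.9** *A Banach space has a $\beta_C$-smallest compatible subdifferential if and only if $C$ is an Asplund set. This holds in particular for every weakly compact absolutely convex $C$.*

Here $C$ need not generate the space, and the space need have no smoothness.

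The next two examples use the following estimate. Let $M\subset X^*$ be bounded and $f=-\sigma_M$. If (1) holds for $\|h\|\le r$, then
$$\operatorname{dist}(-a,A)\le r^{-1}\big(\sigma_M(u)-\langle a,u\rangle\big)\qquad(a\in M). \tag{2}$$
Indeed, (1) gives $\min_{b\in A}\langle a+b,h\rangle\le\sigma_M(u)-\langle a,u\rangle$, and we take the supremum over $\|h\|\le r$. Hence $-\Lambda_\beta f(x)$ lies in the $\beta$-closure of $M$.

**Example 2.10** No smooth subdifferential is compatible on $\ell_\infty$, because the seminorm $\limsup_n|x_n|$ is nowhere Gâteaux differentiable. Corollary 2.9 nevertheless applies with $C=B_{\ell_2}$.

Let $f(x)=-\sup_nx_n$, and let $\delta_n$ be the coordinate functionals. They are uniformly separated in $\|\cdot\|_C$, and $f=-\delta_n$ near $te_n$ for $t>0$. Therefore
$$\Lambda_{\beta_C}f(0)=\{-\delta_n:n\in\mathbb N\}.$$
Ioffe's subdifferential at $0$ also contains all the weak* cluster points of this set.

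**Example 2.11** The implication (e) $\Rightarrow$ (c) can fail without countable type. Let $\beta$ consist of the symmetric weakly compact subsets of $C[0,1]$, so that (e) holds, and let $f(x)=-\max x$.

Suppose $x^*\in\Lambda_\beta f(x)$. By (2), $x^*=-\delta_t$ for some $t$. Also by (2), for every $C\in\beta$ there is a nondegenerate interval of points $s$ with $\|\delta_s-\delta_t\|_C\le2$. Choose a bounded pointwise null sequence $(h_n)$ with $h_n(t)=0$ and $\sup_nh_n(s)=3$ for all $s\ne t$. The weakly compact set $\{0,\pm h_1,\pm h_2,\dots\}$ gives a contradiction. Thus $\Lambda_\beta f$ is everywhere empty and (c) fails.

## 3 Proof of Theorems 2.1 and 2.7

We use Ekeland's principle and standard facts of convex analysis from [13]. Among them is the Brøndsted–Rockafellar theorem: if $\zeta$ is an $\eta^2$-subgradient of a lower semicontinuous convex function $\varphi$ at $x$, then $\zeta\in\partial\varphi(z)+\eta B^*$ for some $z$ with $\|z-x\|\le\eta$.

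### 3.1 Supporting sets

Write $F(x)=\sum_nf_n(x_n)$ and $\partial^\times F(x)=\prod_n\partial f_n(x_n)$, and let $\pi_n$ be the coordinate projections of $(X^*)^N$. By lower semicontinuity, if $x\to\bar x$ and $F(x)\to F(\bar x)$, then $f_n(x_n)\to f_n(\bar x_n)$ for each $n$. If $A$ supports $F$ at $u$, then $\pi_nA$ supports $f_n$ at $u_n$.

**Lemma 3.1** *A subdifferential $\partial$ is compatible if and only if, whenever $A$ supports such a sum $F$ at $\bar x$ and $\varepsilon>0$, the set $A+\varepsilon B^*$ meets $\partial^\times F(x)$ for some $x\in U(F,\bar x,\varepsilon)$.*

**Proof.** For necessity take $\varphi(x)=\sigma_A(\bar x-x)$, whose subgradients lie in $-A$.

For sufficiency let $F+\varphi$ have a local minimum at $\bar x$, and put $\eta=\varepsilon/2$. Let $-A$ be the set of $\eta^2$-subgradients of $\varphi$ at $\bar x$. Since $\varphi$ is Lipschitz, this set is weak* compact and contains $\partial\varphi(\bar x+h)$ for small $h$. For such $h$ and $\zeta\in\partial\varphi(\bar x+h)$,
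$$F(\bar x+h)-F(\bar x)\ge\varphi(\bar x)-\varphi(\bar x+h)\ge-\langle\zeta,h\rangle.$$
So $A$ supports $F$ at $\bar x$. Apply the stated property with a sufficiently small tolerance, and then the Brøndsted–Rockafellar theorem. ∎

For Clarke's subdifferential no error is needed:
$$A\text{ supports }F\text{ at }\bar x\quad\Longrightarrow\quad A\cap\prod_n\partial^\circ f_n(\bar x_n)\ne\emptyset. \tag{3}$$
The sum rule with one Lipschitz summand [2, Section 2.9] gives $A\cap\partial^\circ F(\bar x)\ne\emptyset$. It remains to see that $\partial^\circ F(\bar x)\subset\prod_n\partial^\circ f_n(\bar x_n)$. If $(x,\alpha)\to(\bar x,F(\bar x))$ in $\operatorname{epi}F$, then
$$\Big(x_n,\ \alpha-\sum_{m\ne n}f_m(x_m)\Big)\to(\bar x_n,f_n(\bar x_n))\quad\text{in }\operatorname{epi}f_n.$$
Hence every Clarke tangent to $\operatorname{epi}f_n$, padded with zeros, is a Clarke tangent to $\operatorname{epi}F$. Taking polars gives the inclusion.

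Thus $\partial^\circ$ is compatible. It is invariant because $C^1$ diffeomorphisms preserve Clarke tangent cones.

Finally, $\Lambda_\beta$ is a subdifferential. It contains $x^*$ whenever $\{x^*\}$ supports $f$ at $x$, which covers convex subgradients and $0$ at a local minimizer. Conversely, if $f$ is convex and $A$ supports $f$ at $u$, then $A$ meets $\partial f(u)$ by the convex sum rule. Each $x^*\in\Lambda_\beta f(x)$ is therefore a weak* limit of a bounded net of convex subgradients at points tending to $x$. It is then a convex subgradient at $x$.

### 3.2 Shrinking a supporting set

Let $Z$ be a Banach space. Call a family $\mathcal S$ of weak* closed convex subsets of $Z^*$ *fragmenting* if every nonempty bounded subset of $Z^*$ has a nonempty relatively weak* open subset contained in a member of $\mathcal S$.

If $\mathcal S_1$ and $\mathcal S_2$ are fragmenting, so is the family of intersections $S_1\cap S_2$. The inverse images under $\pi_n$ of a fragmenting family on $X^*$ form a fragmenting family on $(X^*)^N$.

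The decomposition by extreme points in the next proof is borrowed from Namioka and Asplund [12]. We apply it to a maximal concave minorant.

**Lemma 3.2** *Let $\mathcal S$ be fragmenting, and let $A$ support $F\in\mathcal F(Z)$ at $u$. For every $\varepsilon>0$ there are $S\in\mathcal S$, $v\in U(F,u,\varepsilon)$ and a set $A'$ supporting $F$ at $v$ such that*
$$A'\subset(A+\varepsilon B^*)\cap(S+\varepsilon B^*).$$

**Proof.** We may assume $u=0$ and $F(0)=0$. Put $\eta=\varepsilon/2$, $A_1=A+\eta B^*$ and $L=\max_{a\in A_1}\|a\|\ge\eta$. Choose $r\in(0,\varepsilon)$ so that $2Lr<\varepsilon$ and (1) holds on $rB$. Put $\gamma=\eta r$ and $T=A_1\times\{\gamma\}$.

For a nonempty weak* compact set $K\subset A_1\times[0,\gamma]$ define the concave $L$-Lipschitz function
$$m_K(x)=\min\{\langle a,x\rangle+c:(a,c)\in K\}.$$

*1. A maximal minorant.* Consider the weak* compact convex sets $K$ with
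$$T\subset K\subset A_1\times[0,\gamma],\qquad m_K\le F\text{ on }rB. \tag{4}$$
The set $A_1\times[0,\gamma]$ is one of them. The intersection of a chain is another, since for each $x\in rB$ the sets $\{(a,c)\in K:\langle a,x\rangle+c\le F(x)\}$ are nonempty and compact. By Zorn's lemma there is a minimal such $K$.

Since $m_K(0)\le0<\gamma$, we have $K\ne T$. By the Krein–Milman theorem, the set $E$ of extreme points of $K$ outside $T$ is nonempty.

*2. Splitting $K$.* Apply the fragmenting property to the projection of $E$ into $Z^*$. We obtain a weak* open set $W$ and $S\in\mathcal S$ with
$$\emptyset\ne E_1:=\{(a,c)\in E:a\in W\}\subset S\times\mathbb R.$$
The compact set $H=K\setminus(W\times(-\infty,\gamma))$ misses $E_1$. It contains $T$ and all the other extreme points of $K$. Let $K_1$ and $K_2$ be the weak* closed convex hulls of $E_1$ and $H$. Then $m_K=\min(m_{K_1},m_{K_2})$.

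Fix $e\in E_1$. If $e$ belonged to $K_2$, it would be extreme there, and so would lie in $H$ by Milman's theorem. Hence $e\notin K_2$. Put
$$t=\frac{\eta}{4L},\qquad K'=(1-t)K+tK_2.$$
Then $T\subset K'\subset K$, and $e\notin K'$ because $e$ is extreme in $K$. By minimality, $G=F-m_{K'}$ takes a negative value on $rB$.

*3. The new point.* The function $G$ is lower semicontinuous and bounded below on $rB$. Ekeland's principle gives $v\in rB$ with
$$G(v)<0,\qquad G(x)\ge G(v)-\tfrac\eta2\|x-v\|\quad(x\in rB). \tag{5}$$
We have
$$F(v)<m_{K'}(v)\le m_T(v)\le F(v)-\eta\|v\|+\gamma,$$
so $\|v\|<r$. Also $-Lr\le F(v)<Lr+\gamma\le2Lr$. Thus $v\in U(F,0,\varepsilon)$.

Next,
$$m_K(v)\le F(v)<m_{K'}(v)=(1-t)m_K(v)+t\,m_{K_2}(v).$$
Hence $m_K<m_{K_2}$ near $v$, and so $m_K=m_{K_1}$ there. Let $P\subset A_1\cap S$ be the projection of $K_1$. The function $m_{K'}-m_K=t(m_{K_2}-m_K)$ is $\eta/2$-Lipschitz. For small $h$, (5) now gives
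$$F(v+h)-F(v)\ge m_{K_1}(v+h)-m_{K_1}(v)-\eta\|h\|\ge\min_{a\in P}\langle a,h\rangle-\eta\|h\|.$$
Take $A'=P+\eta B^*$. ∎

### 3.3 Theorem 2.7, and (a) ⇔ (b) ⇔ (c) ⇒ (d)

*1. The core cannot be avoided.* Let $\partial'$ be compatible and let $x^*\in\Lambda_\beta f(x)$, with constant $L$. Given $C$ and $\varepsilon$, the set $x^*+Q(2C,L)$ supports $f$ at some point of $U(f,x,\varepsilon/2)$. For small $\eta$ we have $Q(2C,L)+\eta B^*\subset Q(C,L+1)$. Lemma 3.1 with $N=1$ therefore gives $x^*\in\operatorname{cl}_\beta\partial'f(x)$.

*2. Removing a functional outside the core.* Let $p\notin\Lambda_\beta g(w)$. For each $j\in\mathbb N$ there are $C_j\in\beta$ and $\varepsilon_j>0$ such that, with $Q_j=Q(C_j,j)$,
$$p+3Q_j\text{ supports }g\text{ at no point of }U(g,w,2\varepsilon_j). \tag{6}$$
We may take $(C_j)$ increasing and $(\varepsilon_j)$ decreasing. Set $\partial'f=\partial f$ for $f\ne g$, and
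$$\partial'g(u)=\partial g(u)\setminus\bigcup\{p+Q_j:\ j\in\mathbb N,\ u\in U(g,w,\varepsilon_j)\}.$$
Then $p\notin\operatorname{cl}_\beta\partial'g(w)$. By (6), no $x^*$ for which $\{x^*\}$ supports $g$ at $u$ has been deleted. So $\partial'$ is a subdifferential.

*3. Compatibility of $\partial'$.* Let $A$ support $F$ at $\bar x$, and let $\varepsilon>0$. Choose an integer $J\ge\|p\|+\max_{a\in A}\|a\|+\varepsilon$. Choose $\eta\in(0,\varepsilon/2)$ with $2\eta B^*\subset Q_j$ for all $j\le J$.

Let $\mathcal S_j$ consist of $p+2Q_j$ and the weak* closed half-spaces disjoint from it. By the separation theorem, $\mathcal S_j$ is fragmenting. Apply Lemma 3.2, with tolerance $\eta$, to the family of sets
$$S=\bigcap_{n\le N,\ j\le J}\pi_n^{-1}(S_{nj}),\qquad S_{nj}\in\mathcal S_j.$$
This gives $S$, $v$ and $A'$. Now apply Lemma 3.1 for $\partial$ to $A'$ at $v$, with a sufficiently small tolerance. We obtain $x\in U(F,\bar x,\varepsilon)$ and $x^*\in\partial^\times F(x)$ with
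$$x_n\in U(f_n,v_n,\varepsilon_J),\qquad x^*\in(A+\varepsilon B^*)\cap(S+2\eta B^*).$$

Suppose some $x_n^*$ has been deleted. Then $f_n=g$, and for some $j$ we have $x_n\in U(g,w,\varepsilon_j)$ and $x_n^*\in p+Q_j$. If $j>J$, the same holds with $J$ in place of $j$, because $\|x_n^*-p\|\le J$. So we may assume $j\le J$, and then $v_n\in U(g,w,2\varepsilon_j)$.

The set $S_{nj}$ meets $p+Q_j+2\eta B^*\subset p+2Q_j$. It is therefore not one of the half-spaces, and $S_{nj}=p+2Q_j$. Consequently $\pi_nA'\subset p+3Q_j$. Since $\pi_nA'$ supports $g$ at $v_n$, this contradicts (6). Hence $\partial'$ is compatible.

If $\partial=\partial^\circ$, make the same deletion from $\partial^\circ f(u)$ whenever $f=g$ near $u$. The resulting subdifferential is local. By (3) we can take $x=v$ in the argument above, and the same contradiction results. This proves Theorem 2.7.

*4. The implications.* It is immediate that (a) implies (b) and (d). If $\partial$ is $\beta$-minimal, Theorem 2.7 gives $\partial\subset\Lambda_\beta$, so $\Lambda_\beta$ is compatible. If $\Lambda_\beta$ is compatible, it is $\beta$-smallest by step 1. ∎

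### 3.4 (e) ⇒ (c) for bornologies of countable type

On $(X^*)^N$ write $\|a\|_C=\max_n\|a_n\|_C$. Passing to the weak* closed convex hull does not increase the $C$-diameter of a set. So by (e), the weak* closed convex sets of $C$-diameter at most $\delta$ form a fragmenting family, for every $C\in\beta$ and $\delta>0$. Lemma 3.2 yields the following statement.

**(R)** If $A$ supports $F$ at $u$, $C\in\beta$ and $\delta>0$, then some $A'\subset A+\delta B^*$ of $C$-diameter at most $\delta$ supports $F$ at a point of $U(F,u,\delta)$.

Let $A$ support $F$ at $\bar x$ and let $\varepsilon>0$. Take an increasing sequence $(C_j)$ as in Definition 2.6.

*1. The point.* Start with $u^0=\bar x$, $A_0=A$ and $\delta_0=\varepsilon/2$. Suppose that $A_j$ supports $F$ at $u^j$, with (1) valid for $\|h\|\le r_j$. Put $\delta_{j+1}=\frac12\min(\delta_j,r_j)$. Use (R) with $C_{j+1}$ and $\delta_{j+1}$ to obtain $u^{j+1}$ and $A_{j+1}$.

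Since $\sum_{i>j}\delta_i\le\min(\delta_j,r_j)$, the points $u^j$ converge to some $x$ with $\|x-u^j\|\le r_j$, and the values $F(u^j)$ converge. The sets $A_j$ lie in a common ball $LB^*$, so
$$F(x)\ge F(u^j)-L\|x-u^j\|.$$
Together with lower semicontinuity this gives $F(u^j)\to F(x)$. In particular $x\in U(F,\bar x,\varepsilon)$.

*2. The functional.* For $\alpha=(j,C)$ in the directed set $\mathbb N\times\beta$, apply (R) to $A_j$ at $u^j$, with $C$ and $\delta_j$. We obtain a set $A^\alpha$ supporting $F$ at a point $v^\alpha$, where $v^\alpha\to x$ and $F(v^\alpha)\to F(x)$. Choose $a^\alpha\in A^\alpha$ and pass to a subnet converging weak* to some $x^*$.

For $j\ge k$ we have $A^\alpha\subset A_k+2\delta_kB^*$. This weak* compact set therefore contains $x^*$. In particular $x^*\in A+\varepsilon B^*$. For fixed $m$, its $C_m$-diameter tends to zero as $k\to\infty$. Hence the subnet converges uniformly on each $C_m$, and so on every member of $\beta$.

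Let $L'$ be the norm diameter of $A+\varepsilon B^*$. For each $C\in\beta$ the $C$-diameter of $A^\alpha$ tends to zero. Eventually along the subnet, therefore,
$$\pi_nA^\alpha\subset x_n^*+Q(C,L').$$
The set on the left supports $f_n$ at $v_n^\alpha$. Thus $x_n^*\in\Lambda_\beta f_n(x_n)$ for every $n$, and Lemma 3.1 shows that $\Lambda_\beta$ is compatible. ∎

### 3.5 (d) ⇒ (e)

Suppose that $C\in\beta$ is not an Asplund set. We construct $g\in\mathcal F(X)$ and invariant compatible subdifferentials $\partial^1,\partial^2$ with
$$\|x_1^*-x_2^*\|_C>2\quad\text{whenever }x_1^*\in\partial^1g(x_1),\ x_2^*\in\partial^2g(x_2). \tag{7}$$

*1. A separable subspace.* After scaling, $C\subset B_X$, and there is a nonempty bounded $M\subset X^*$ all of whose nonempty relatively weak* open subsets have $C$-diameter greater than $8$.

Choose increasing nonempty countable sets $D_k\subset C$ as follows. Every nonempty subset of $M$ defined by finitely many conditions $\langle a,c\rangle\in I$, with $c\in D_k$ and $I$ a rational open interval, is to have $D_{k+1}$-diameter greater than $8$. This is possible because there are only countably many such subsets.

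Let $D=\bigcup_kD_k$ and $Y=\overline{\operatorname{span}}\,D$. Let $K\subset Y^*$ be the weak* closure of $M|_Y$. Every nonempty relatively open subset of $K$ has $D$-diameter greater than $8$. Consequently, a finite union of closed $\|\cdot\|_D$-balls of radius $4$ meets $K$ in a nowhere dense set.

*2. The function.* Let $\nu\le\|\cdot\|$ be an equivalent Gâteaux smooth norm on the separable space $Y$. By Mazur's theorem there is a dense sequence of distinct nonzero points $d_j\in Y$ at which $\sigma_K$ is Gâteaux differentiable. Put
$$c_j=2^{-2^j},\qquad\rho(y)=\sum_{j\ge1}c_j\nu(y-d_j),\qquad\psi=\sigma_K+\rho.$$
The function $\rho$ is convex and $1$-Lipschitz. Let $g=-\psi$ on $Y$ and $g=+\infty$ off $Y$.

We claim that for every nonempty open $O\subset Y$ and finite $P\subset Y^*$ there are $y\in O$ and $p\in\partial\psi(y)$ with
$$\|p-q\|_D>2\qquad(q\in P). \tag{8}$$
Take $y_0\in O$ and a small $\eta\in(0,1)$. By step 1 there is $a\in K$ with $\langle a,y_0\rangle>\sigma_K(y_0)-\eta^2$ and $\|a-q\|_D>4$ for all $q\in P$. The Brøndsted–Rockafellar theorem gives $y\in O$ and $a'\in\partial\sigma_K(y)$ with $\|a'-a\|\le\eta$. Adding an element of $\partial\rho(y)$ to $a'$ proves (8).

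Using a countable base of $Y$, choose inductively $y_m\in Y$ and $p_m\in\partial\psi(y_m)$ with
$$\|p_m-p_l\|_D>2\qquad(m\ne l),$$
so that the points with odd indices, and those with even indices, are both dense in $Y$.

The function $g$ has no Fréchet subgradient at any point. Otherwise the convex function $\psi$ would be Fréchet differentiable there. Its subgradients on a small neighborhood would then have small norm diameter, contrary to (8).

*3. The function has no local symmetries on $Y$.* Suppose that $g=\lambda g\circ\Phi+\kappa$ near $y_0\in Y$, with $\lambda,\Phi,\kappa$ as in Definition 2.2. We show that $\lambda=1$, and that $\Phi(y)=y$ and $\kappa(y)=0$ for $y\in Y$ near $y_0$.

Since $Y=\operatorname{dom}g$, the map $\Phi$ restricts to a local diffeomorphism of $Y$. For $y,h\in Y$ put
$$s_y(h)=\psi'(y;h)+\psi'(y;-h).$$
As $\psi$ is Lipschitz, the chain rule gives
$$s_y(h)=\lambda s_{\Phi(y)}(\Phi'(y)h)\qquad(y\text{ near }y_0). \tag{9}$$
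We have $s_{d_j}=2c_j\nu$. If $y\notin\{0,d_1,d_2,\dots\}$, then $\rho$ is Gâteaux differentiable at $y$, and positive homogeneity of $\sigma_K$ gives $s_y(y)=0$.

By (9), each $d_j$ near $y_0$ is therefore mapped to $0$ or to some $d_l$. The first case occurs at most once. In the second case,
$$c_j\nu(h)=\lambda c_l\,\nu(\Phi'(d_j)h)\qquad(h\in Y).$$
So the ratios $c_j/c_l$ stay in a compact subset of $(0,\infty)$. For large $j$ this forces $l=j$. Hence $\Phi$ fixes a dense subset of a neighborhood of $y_0$ in $Y$, and so is the identity there. Now (9) gives $\lambda=1$, and then $\kappa=0$ on that neighborhood.

*4. The two subdifferentials.* Call $(\lambda,\Phi,\kappa)$ a *chart* for $f$ at $x\in\operatorname{dom}f$ if $f=\lambda g\circ\Phi+\kappa$ near $x$. Let $i\in\{1,2\}$. If $f$ has no chart at $x$, put $\partial^if(x)=\partial^\circ f(x)$. Otherwise let $\partial^if(x)$ consist of all functionals
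$$\lambda\Phi'(x)^*q+\kappa'(x),$$
where $(\lambda,\Phi,\kappa)$ is a chart at $x$, $q\in X^*$, and for some $m\equiv i\pmod2$,
$$\Phi(x)=y_m,\qquad q|_Y=-p_m.$$

These rules are invariant, because charts compose and $\partial^\circ$ is invariant.

If $f$ has a chart at $x$, then by step 2 it has no Fréchet subgradients near $x$. So $x$ is not a local minimizer. Nor is $f$ convex, since a convex function in $\mathcal F(X)$ has subgradients on a dense subset of its domain. Thus $\partial^1$ and $\partial^2$ are subdifferentials.

By step 3, every element of $\partial^ig(y)$ restricts on $Y$ to some $-p_m$ with $m\equiv i\pmod 2$. This proves (7).

*5. Compatibility.* Fix $i$ and $N$. For $I\subset\{1,\dots,N\}$ we prove the property in Lemma 3.1 with $\partial^i$ used in the coordinates of $I$ and $\partial^\circ$ in the others. We argue by induction on $|I|$.

Let $A$ support $F$ at $\bar x$. If no $f_n$ with $n\in I$ has a chart at $\bar x_n$, then (3) gives the conclusion. This includes the case $I=\emptyset$.

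Otherwise we may suppose that $1\in I$ and that $(\lambda,\Phi,\kappa)$ is a chart for $f_1$ at $\bar x_1$. Choose $r>0$ so that the chart is valid on a neighborhood of $\bar x_1+rB$ and (1) holds for $F$ on $\bar x+rB$. Let $m\to\infty$ through indices $m\equiv i\pmod2$ for which $y_m\to\bar y:=\Phi(\bar x_1)$. Define
$$g_m(y)=-\psi(y_m)-\langle p_m,y-y_m\rangle\qquad(y\in Y),$$
and $g_m=+\infty$ off $Y$. Then $g_m$ is convex, $g_m\ge g$, and $g_m(\bar y)\to g(\bar y)$.

Let $f_1^m=\lambda g_m\circ\Phi+\kappa$ on $\bar x_1+rB$ and $f_1^m=+\infty$ elsewhere. Let $F^m$ be the sum $F$ with $f_1$ replaced by $f_1^m$. On $\bar x+rB$ we have
$$F^m+\sigma_A(\bar x-\cdot)\ge F(\bar x),$$
and the value of the left side at $\bar x$ tends to $F(\bar x)$. By Ekeland's principle and the subadditivity of $\sigma_A$, there are $u^m\to\bar x$ and $\eta_m\to0$ such that $F^m(u^m)\to F(\bar x)$ and $A+\eta_mB^*$ supports $F^m$ at $u^m$.

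Apply the induction hypothesis for $I\setminus\{1\}$ to $F^m$. We obtain points $x^m\to\bar x$ and tuples $\xi^m$ of subgradients at $x^m$ with
$$F^m(x^m)\to F(\bar x),\qquad\operatorname{dist}(\xi^m,A)\to0.$$
Since $f_1^m\ge f_1$, lower semicontinuity gives $f_n(x_n^m)\to f_n(\bar x_n)$ for $n\ge2$.

In the first coordinate, $\xi_1^m\in\partial^\circ f_1^m(x_1^m)$. By the invariance of $\partial^\circ$, for large $m$,
$$\xi_1^m=\lambda\Phi'(x_1^m)^*q_m+\kappa'(x_1^m),\qquad q_m|_Y=-p_m.$$
The sequence $(q_m)$ is bounded because $(\xi_1^m)$ is. Put $w^m=\Phi^{-1}(y_m)$. Then $w^m\to\bar x_1$, $f_1(w^m)\to f_1(\bar x_1)$, and
$$\lambda\Phi'(w^m)^*q_m+\kappa'(w^m)\in\partial^if_1(w^m).$$
By continuity of $\Phi'$ and $\kappa'$, the norm distance from this functional to $\xi_1^m$ tends to zero. Substituting it for $\xi_1^m$, and $w^m$ for $x_1^m$, completes the induction. Hence $\partial^1$ and $\partial^2$ are compatible.

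*6. Conclusion.* By (7), the sets $\operatorname{cl}_\beta\partial^1g(y)$ and $\operatorname{cl}_\beta\partial^2g(y)$ are disjoint for every $y\in Y$. On the other hand, $g$ is Lipschitz on its domain, so a large dual ball supports it at each point of $Y$. By Lemma 3.1, every compatible $\partial$ has $\partial g(y)\ne\emptyset$ for some $y$. No such $\partial$ can satisfy both $\partial\preceq_\beta\partial^1$ and $\partial\preceq_\beta\partial^2$, and (d) fails. ∎
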